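# Can Linear Bandits Learn Which Actions Recur?

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that solves many related bandit tasks may find that the same few actions are optimal again and again. With $A$ unstructured actions, it can profit from this once the number of tasks is polynomial in $A$. In linear bandits one would expect the dimension $d$ to take the place of $A$. We show that it does not. Even if the tasks are i.i.d. and only two actions are ever optimal, the regret in a task of length $H\ge d$ can remain $d^{1/2-o(1)}\sqrt H$ after any polynomial number of tasks. This is essentially the cost of learning each task from scratch. More generally, we prove that the minimax regret over $K$ tasks with $m$ recurring optimal actions is
$$K\sqrt{H\cdot\min\{H,\ d,\ m+mA/K\}}$$
up to $A^{o(1)}$ and logarithmic factors. Thus, in the worst case, a learner can exploit linearity or recurrence, but not both. We also locate the gap condition under which the two can be combined: it has a threshold at $\sqrt{d/H}$, across which the regret drops by a factor of $d^{1-o(1)}$.

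## 1 Introduction

Sequential decision problems with very many actions are tractable only if they have structure. One kind of structure holds within a task. If rewards are linear in $d$ known features, then regret depends on $d$ and only logarithmically on the number of actions. A second kind holds across tasks. If a small pool of actions contains the optimum of every task, then a learner that has discovered the pool can ignore everything else.

The second kind is well understood under full information. Bousquet and Warmuth [BW02] showed that the price of finding a pool member is paid once, however often that member returns. Analogous guarantees have since been sought under bandit feedback [ZLDW19, ADA+22, OLM22, KOH+23]. For multi-armed bandits, the known bounds improve on independent learning once the number of tasks is polynomially large in the number of actions. That is too late to be useful in the problems for which linear models are designed. This paper studies whether linearity shortens the wait.

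### 1.1 Model overview

The learner is given a set $\mathcal A\subset\mathbb R^d$ of at most $A$ actions. It faces $K$ tasks in turn, each lasting $H$ rounds, for a total of $T=KH$ rounds. In task $k$, action $x$ yields a noisy reward with mean $\langle\theta_k,x\rangle$, where $\theta_k$ is unknown. Regret is measured against the best action of each task. Section 2 gives the details.

**Definition 1.1 (Pool).** A sequence of tasks has a *pool of size $m$* if some set of at most $m$ actions contains an optimal action of every task. The learner knows $m$ but not the set.

This assumption concerns the solutions of the tasks, and it allows their parameters to vary in every direction. For instance:

- The tastes of a recommender's audience may change daily in many ways, while the best item is always one of a few favorites.
- The performance of a computer system may depend on its workload in a complicated way, while a few configurations cover all workloads.

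For multi-armed bandits this is the realizable model of Azizi et al. [ADA+22]. For linear bandits, Khodak et al. [KOH+23] prove bounds in terms of the optima *estimated* by their algorithm, and leave open whether one can adapt to the true optima. We address this question when similarity is measured by the number of distinct optima: *Does a small pool reduce the regret per task after $\mathrm{poly}(d,\log A)$ tasks? If not, what further condition is needed?*

### 1.2 Overview of results

Solving each task separately costs $\widetilde O(\sqrt{dH})$ per task [LS20, Chapter 22]. A learner that knew the pool would pay $O(\sqrt{mH})$. By analogy with full information, one might hope for total regret
$$\widetilde O\big(K\sqrt{mH}+\sqrt{mdT}\big),\tag{1}$$
in which the dimension is paid for once per pool member. Our main result rules out (1), and much weaker bounds as well.

**Theorem 1.1 (Special case of Theorem 3.1).** *For every $\gamma>0$ there is $c>0$ with the following property. Let $d$ be sufficiently large, $H\ge d$, and $K\le d^{\,c\log d/\log\log d}$. There is a set of $8dK+1$ actions in $\mathbb R^d$, and a distribution over task sequences with a pool of size $2$, under which every algorithm has expected regret at least $d^{1/2-\gamma}\sqrt H$ in every one of the $K$ tasks.*

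The bound applies to the last task even if all earlier tasks are used purely for exploration. In particular, for no $\gamma>0$ can an algorithm guarantee total regret
$$\widetilde O\big(Kd^{1/2-\gamma}\sqrt H\big)+\mathrm{poly}(d,H,\log A)\cdot K^{1-\gamma}.$$

Our second result determines the minimax regret for all values of the parameters.

**Theorem 1.2 (Informal version of Theorem 3.3).** *Up to $A^{o(1)}$ and logarithmic factors, the minimax regret is*
$$\min\Big\{T,\quad K\sqrt{dH},\quad K\sqrt{mH}+\sqrt{mAT}\Big\}.$$

The second term is attained by ignoring the pool, and the third by ignoring the features. Finally, we show that (1) *is* attainable if every task has gap at least $\sqrt{d/H}$ times a logarithmic factor, and that this condition cannot be weakened by a polynomial factor (Theorem 3.2 and Corollary 3.4).

### 1.3 Warm up: Two ways to check a shortlist

The following heuristic explains the terms above. Treat the actions that did well in earlier tasks as a shortlist of advice for the current task. A bad action on the shortlist is cheap, because playing it reveals that it is bad. A good action missing from the shortlist is found only by deliberate exploration.

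Checking whether one action beats the shortlist by $\epsilon$ takes about $1/\epsilon^2$ pulls and costs regret about $1/\epsilon$. Suppose that we run this check with probability $\lambda\epsilon$. We then pay about $\lambda$ per action per task, and a missing action causes regret about $H/\lambda$ before it is caught, whatever the value of $\epsilon$. Balancing $KA\lambda$ against $mH/\lambda$ gives $\sqrt{mAT}$.

Linearity lets us check all actions together with about $d/\epsilon^2$ pulls, which suggests $\sqrt{mdT}$. However, the joint check must be completed before $\theta_k$ changes, and this is impossible when $\epsilon<\sqrt{d/H}$. One could try to aggregate incomplete measurements from many tasks, for example by estimating the mean or covariance of $\theta_k$. Our lower bound shows that no method of aggregation succeeds in general.

### 1.4 Related work

**Recurring actions.** With full information, the regret against a sequence of $K$ segments using $m$ distinct actions is $O(\sqrt{T(K\log T+m\log A)})$ [BW02, ZLDW19]. Zheng et al. [ZLDW19] also give bandit guarantees for sparse losses. The closest work to ours is [ADA+22], which treats multi-armed bandits. It proves regret $\widetilde O(Km^{3/2}\sqrt H+HK^{2/3}(m^4A)^{1/3})$, even without realizability, and better bounds when the optimal arms can be identified within each task. Osadchiy et al. [OLM22] and Khodak et al. [KOH+23] adapt to the true optima of adversarial multi-armed tasks under a gap assumption. Our results show that for linear bandits such an assumption cannot be dropped.

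**Shared representations.** A different line of work assumes that the parameters $\theta_k$ lie in a common low-dimensional subspace, and obtains transfer after polynomially many tasks [YHLD21, QMO+22, DWZ24, DWZ26]. Theorem 1.1 shows that shared solutions can be much harder to exploit than shared representations.

**Techniques.** Lower bounds from moment matching under Gaussian noise go back to [LNS99, CL11]. Distributions that are Gaussian except along one hidden direction, and their construction by a Legendre correction, come from the statistical query lower bounds of Diakonikolas, Kane and Stewart [DKS17]. We use them to prove an information-theoretic bound against adaptive linear measurements; see [ACD13] for other limits of such measurements. Our algorithm combines phased elimination [LS20] with the weight doubling of Littlestone [Lit88] and Clarkson [Cla95]. The tradeoff between trusting favored actions and reserving a small exploration budget for the others appears in [Lat15, GM22].

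## 2 Preliminaries

The parameters $\theta_1,\dots,\theta_K$ are fixed before the interaction. We write $\mu_k(x)=\langle\theta_k,x\rangle$ and assume $|\mu_k(x)|\le1$ for all $x\in\mathcal A$. In round $h$ of task $k$, the learner plays $x_{k,h}\in\mathcal A$ and observes $\mu_k(x_{k,h})$ plus independent $\mathcal N(0,1)$ noise. It knows $K$ and $H$, and it may randomize. With $\mu_k^\star=\max_{x\in\mathcal A}\mu_k(x)$, define
$$\mathrm{Reg}_k=\sum_{h=1}^H\big(\mu_k^\star-\mu_k(x_{k,h})\big),\qquad \mathrm{Regret}=\sum_{k=1}^K\mathbb E[\mathrm{Reg}_k].$$
The *gap* $\Delta_k$ is the smallest positive value of $\mu_k^\star-\mu_k(x)$ over $x\in\mathcal A$, or $\infty$ if there is none.

The *minimax regret* $\mathcal R(d,A,m,K,H)$ is the supremum over action sets, of the infimum over algorithms, of the largest regret on a task sequence with a pool of size $m$.

**Additional notation.** We assume $A\ge3$ and write $\iota=\log(AT)$. Logarithms are natural unless a base is shown. The standard Gaussian density is $\varphi$, and $\delta_b$ is the point mass at $b$. Constants in $O(\cdot)$ are absolute, and $\widetilde O(\cdot)$ hides powers of $\iota$.

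## 3 Learning with recurring actions: main results

### 3.1 Partitions of the action set

The two checks of Section 1.3 are the extreme cases of one procedure, which checks the actions in groups.

**Definition 3.1.** A *$(G,r)$-partition* divides $\mathcal A$ into at most $G$ groups, each contained in a subspace of dimension $r\ge1$.

Every action set has an $(A,1)$-partition into singletons and a $(1,d)$-partition into one group.

### 3.2 Main theorems

**Lower bound.** Write $\Lambda(N)=\sqrt{\log N\cdot\log\log N}$, so that $e^{\Lambda(N)}=N^{o(1)}$.

**Theorem 3.1.** *There are absolute constants $c_0\in(0,1]$, $C_0$ and $N_0$ such that the following holds. Let $N\ge N_0$, and let the positive integers $d,K,H,s$ and the real number $\Delta$ satisfy*
$$2\le s\le\min\Big\{\frac{c_0(d-1)}{\log N},\ \frac N{8K}\Big\},\qquad 0<\Delta\le\min\Big\{\frac15,\ \sqrt{\frac{s\,e^{-\Lambda(N)}}H}\Big\}.$$
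*There are actions $x_0,\dots,x_N\in\mathbb R^d$ and distributions $\mathcal D_1,\dots,\mathcal D_N$ over tasks such that:*

1. *Every task drawn from $\mathcal D_a$ has gap at least $\Delta$ and a unique optimal action, which is $x_0$ or $x_a$.*
2. *If $a$ is uniform on $[N]$ and the tasks are drawn i.i.d. from $\mathcal D_a$, then every algorithm has*
$$\mathbb E[\mathrm{Reg}_k]\ge e^{-C_0\Lambda(N)}H\Delta\qquad\text{for all }k\in[K].$$

*Item 2 holds even if the algorithm may play any point in the convex hull of the actions.*

**Upper bound.** The next guarantee depends on the gaps, but the algorithm does not need to know them.

**Theorem 3.2.** *There is an absolute constant $C_2$ such that the following holds. Run Algorithm 1 with a $(G,r)$-partition on tasks with a pool of size $m$. Let $K_r$ be the number of tasks with $\Delta_k<C_2\sqrt{r\iota/H}$. Then*
$$\mathrm{Regret}\le O(\iota^2)\cdot\Big(\sqrt{mGrT}+\sum_{k=1}^K\min\Big\{\sqrt{mH},\frac m{\Delta_k}\Big\}+K_r\sqrt{rH}\Big).$$

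With one group and $K_d=0$, this gives (1). With singletons it makes no use of linearity, and it supplies the bound needed to show that Theorem 3.1 is nearly tight.

**Theorem 3.3.** *Let $d\ge2$ and $2\le m\le\min\{K,A\}$, and set $J=\min\{H,\ d,\ m+mA/K\}$. Then*
$$e^{-O(\Lambda(A))}\cdot K\sqrt{HJ}\ \le\ \mathcal R(d,A,m,K,H)\ \le\ O(\iota^2)\cdot K\sqrt{HJ}.$$

**Corollary 3.4 (Gap threshold).** *Fix $\gamma\in(0,1/2)$ and $c\ge2$. Let $d\to\infty$, with $m=2$, $K,H\in[d^2,d^c]$ and $A=8dK+1$.*

1. *Over task sequences with all gaps at least $d^{\gamma}\sqrt{d/H}$, the minimax regret is at most $K\sqrt H\,d^{-1/2+o(1)}$.*
2. *Over task sequences with all gaps at least $d^{-\gamma}\sqrt{d/H}$, it is at least $K\sqrt H\,d^{1/2-o(1)}$.*

We do not know whether the factor $e^{O(\Lambda(A))}$ can be made polylogarithmic, or whether Theorem 1.1 extends to exponentially many tasks. The lower bounds use a worst-case action set, and particular action sets can be easier.

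## 4 Algorithm overview

Algorithm 1 keeps a weight for each action and samples a shortlist from these weights at the start of each task. It then runs phased elimination on the shortlist together with some randomly chosen groups. A group takes part at accuracy $\epsilon$ with probability $\min\{1,\lambda\epsilon\}$. An action's weight is doubled when the action is shown to beat the whole shortlist. The algorithm never needs to certify that an action is optimal.

> **Algorithm 1: AuditedShortlist**
>
> **Input:** $m,K,H$ and a $(G,r)$-partition. Set $n=\lceil240m\iota\rceil$, $\lambda=\sqrt{mH/(KGr\iota)}$, $\epsilon_\ell=2^{-\ell}$, and $w(x)=1$ for all $x\in\mathcal A$.
>
> For each task:
>
> 1. Draw $n$ actions independently with probabilities proportional to $w$. Call the resulting set $Q$.
> 2. Draw an independent uniform number $U\in[0,1]$ for each group. The group and its actions are *open* in phase $\ell$ if $U\le\lambda\epsilon_\ell$. Let $\mathcal X_1$ consist of $Q$ and the actions open in phase 1.
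> 3. For $\ell=1,2,\dots$, until the task ends:
>    - (a) Apply Lemma A.1 to $\mathcal X_\ell$ with accuracy $\epsilon_\ell$, obtaining estimates $\hat\mu_\ell$. Let the *leader* $\hat x_\ell$ maximize $\hat\mu_\ell$ over $\mathcal X_\ell$.
>    - (b) For $q\in Q\cap\mathcal X_\ell$, set $u(q)=\hat\mu_\ell(q)+\epsilon_\ell$. Other members of $Q$ keep their previous value of $u$.
>    - (c) *Mark* each $x\in\mathcal X_\ell$ that is open in phase $\ell$ and has $\hat\mu_\ell(x)>\max_{q\in Q}u(q)+2\epsilon_\ell$.
>    - (d) *Eliminate* each $x\in\mathcal X_\ell$ with $\hat\mu_\ell(x)<\hat\mu_\ell(\hat x_\ell)-6\epsilon_\ell$. Let $\mathcal X_{\ell+1}$ consist of the leader and the remaining members of $\mathcal X_\ell$ that are in $Q$ or are open in phase $\ell+1$.
> 4. Double the weight of every action marked during the task.

## 5 Proof overview

### 5.1 Hiding an action

The hard instance has a default action with mean $0$ and $N$ other actions, given by nearly orthogonal unit vectors $v_1,\dots,v_N$. The mean of action $i$ is a small multiple of $\langle z,v_i\rangle$ minus an offset, where $z$ is drawn afresh for each task. When $z$ is standard Gaussian, the offset makes the default optimal with high probability.

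To hide action $a$, we change the law of $\langle z,v_a\rangle$ so that it is occasionally large but keeps the first $p$ Gaussian moments. A larger $p$ hides the change better and makes the large values rarer. Balancing these effects produces $\Lambda(N)$.

### 5.2 Adaptive measurements

The learner can concentrate its pulls on one direction and measure it accurately, in which case moment matching hides nothing. We therefore track how much of the variance of $\langle z,v_a\rangle$ it removes during a task. As long as this amount is at most $\rho$, its observations are no more informative than a single noisy Gaussian measurement, however they were chosen (Lemma 6.2). Moment matching makes that measurement almost useless. On the other hand, a restricted isometry argument shows that the amount exceeds $\rho$ for fewer than $s$ indices in each task (Lemma 6.4). The learner is thus reduced to searching $N$ candidates, $s$ at a time.

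### 5.3 Learning the shortlist

Suppose that the shortlist misses the optimum by $g$, and put $y=\min\{1,\lambda g\}$. The miss costs $O(Hy/\lambda)$ regret (Lemma 7.1). Unless $g$ is too small to detect, a pool member is marked with probability $\Omega(y)$ (Lemma 7.2). Other actions may be marked too. However, the actions that beat a random shortlist carry little weight, so the total weight grows much more slowly than the weights in the pool. This bounds the sum of the values $y$ over all tasks (Lemma 7.3).

## 6 Proofs for the lower bound

Fix parameters as in Theorem 3.1. Write $\Lambda=\Lambda(N)$ and set
$$\tau=3\sqrt{\log N},\qquad b=4\tau,\qquad \eta=\Delta/\tau,\qquad\rho=e^{-\Lambda},$$
$$p=\Big\lceil\frac{76\log N}\Lambda\Big\rceil,\qquad\pi=\frac1{4(p+1)^2(2b)^p}.$$
Then $\log(1/\pi)=O(p\log\log N)=O(\Lambda)$. Also $\rho\to0$ and $\rho b^2\to0$ as $N\to\infty$.

### 6.1 The hard instance

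**Lemma 6.1.** *There is a probability measure $\nu=\mathcal N(0,1)+\sigma$ with the following properties. The signed measure $\sigma$ is the sum of $\pi\delta_b$ and a signed density on $[-1,1]$. It has total variation norm at most $1$, and it integrates every polynomial of degree at most $p$ to zero.*

*Proof.* Let $P_i$ be the Legendre polynomials, and set
$$f(x)=\sum_{i=0}^p\frac{2i+1}2P_i(b)P_i(x)\qquad(x\in[-1,1]).$$
By orthogonality, $\int_{-1}^1f(x)q(x)\,dx=q(b)$ for every polynomial $q$ of degree at most $p$. Hence $\sigma=\pi(\delta_b-f\,dx)$ annihilates these polynomials, including the constants.

By Lemma A.3, $|f|\le(p+1)^2(2b)^p/2$. Thus $\pi|f|\le1/8\le\varphi(1)$, and $\nu$ is nonnegative. The norm of $\sigma$ is at most $\pi+1/4\le1$. ∎

Take unit vectors $v_1,\dots,v_N\in\mathbb R^{d-1}$ from Lemma A.2, with $c_0$ the constant of that lemma. Since $s\ge2$, they satisfy $|\langle v_i,v_j\rangle|\le1/4$ for $i\ne j$. The actions are $x_0=0$ and $x_i=(1,v_i)$. A vector $z\in\mathbb R^{d-1}$ defines the task $\theta(z)=\eta(-3\tau,z)$, whose means are
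$$\mu(x_0)=0,\qquad\mu(x_i)=\eta\big(\langle z,v_i\rangle-3\tau\big).$$

For a law $\kappa$ on $\mathbb R$, let $\mathcal P_{a,\kappa}$ be the law of $z=\xi v_a+z^\perp$, where $\xi\sim\kappa$ and $z^\perp$ is an independent standard Gaussian vector in the orthogonal complement of $v_a$. For $\kappa=\mathcal N(0,1)$ this is $\mathcal N(0,I)$, whatever the value of $a$. We call it the *null* law.

Call a draw *regular* if $\xi\in[-\tau,\tau]\cup\{b\}$ and $|\langle z^\perp,v_i\rangle|\le\tau$ for all $i\ne a$. For $\kappa\in\{\nu,\delta_b\}$, a union bound gives
$$\Pr[\text{the draw is not regular}]\le2Ne^{-\tau^2/2}=2N^{-7/2}.\tag{2}$$
To sample from $\mathcal D_a$, draw $z\sim\mathcal P_{a,\nu}$. Output $\theta(z)$ if the draw is regular, and $\theta(0)$ otherwise.

For a regular draw and $i\ne a$, we have $|\langle z,v_i\rangle|\le b/4+\tau=2\tau$, so $\mu(x_i)\in[-5\Delta,-\Delta]$. The same holds for $i=a$ unless $\xi=b$, in which case $\mu(x_a)=\Delta$. Under $\theta(0)$, every action other than $x_0$ has mean $-3\Delta$. All means therefore lie in $[-1,1]$, and item 1 of Theorem 3.1 holds.

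### 6.2 The information in one task

Consider one task $\theta(z)$ and a deterministic strategy for it. In round $h$ the strategy chooses a probability vector $\alpha_h$ on $\{0,\dots,N\}$ and plays $\sum_i\alpha_h(i)x_i$. After subtracting a known offset, it observes $\eta\langle z,\bar v_h\rangle$ plus standard Gaussian noise, where $\bar v_h=\sum_{i\ge1}\alpha_h(i)v_i$ has norm at most $1$. Put
$$V_h=\eta^2\sum_{j\le h}\bar v_j\bar v_j^\top,\qquad\omega_h(a)=1-v_a^\top(I+V_h)^{-1}v_a.$$
Under the null, the posterior of $z$ after round $h$ is Gaussian with covariance $(I+V_h)^{-1}$. Thus $\omega_h(a)\in[0,1)$ is the reduction in the variance of $\langle z,v_a\rangle$. It is nondecreasing in $h$, and it is determined before the reward of round $h$ is seen. We say that $a$ is *inspected* in the task if $\omega_H(a)>\rho$.

Define
$$F(x;M,\omega)=\frac{\varphi\big((x-M)/\sqrt{1-\omega}\big)}{\sqrt{1-\omega}\,\varphi(x)},$$
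which is the ratio of the $\mathcal N(M,1-\omega)$ density to the $\mathcal N(0,1)$ density. For $W\sim\mathcal N(0,\rho)$, define $\chi(\kappa)\ge0$ by
$$\chi(\kappa)^2=\mathbb E\Big[\Big(\int F(x;W,\rho)\,\kappa(dx)-1\Big)^2\Big].$$

**Lemma 6.2.** *The total variation distance between the laws of the task's transcript under the null and under $\mathcal P_{a,\kappa}$ is at most*
$$\chi(\kappa)+\Pr\nolimits_{\rm null}[a\text{ is inspected}].$$

*Proof.* All expectations are under the null. Let $\mathcal F_h$ be generated by the first $h$ rounds. Put $\xi=\langle z,v_a\rangle$, $M_h=\mathbb E[\xi\mid\mathcal F_h]$ and $\omega_h=\omega_h(a)$. The posterior of $\xi$ is $\mathcal N(M_h,1-\omega_h)$.

The two laws of $z$ agree conditionally on $\xi$. By Bayes' rule, the likelihood ratio of the first $h$ rounds is therefore
$$L_h=\int F(x;M_h,\omega_h)\,\kappa(dx).$$
Let $\zeta$ be the largest $h\in\{0,\dots,H\}$ with $\omega_h\le\rho$. This is a stopping time because $\omega_{h+1}$ is $\mathcal F_h$-measurable. If $a$ is not inspected, then $\zeta=H$. Hence the total variation distance satisfies
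$$\mathbb E(1-L_H)_+\le\mathbb E(1-L_\zeta)_++\Pr[a\text{ is inspected}].$$

Given $\mathcal F_{h-1}$, the increment $M_h-M_{h-1}$ is an affine function of a Gaussian observation. It has mean zero and, by the law of total variance, variance $\omega_h-\omega_{h-1}$. So $\exp(tM_h-t^2\omega_h/2)$ is a martingale for every real $t$.

Let $Z$ be an independent standard Gaussian variable, and set
$$W=M_\zeta+\sqrt{\rho-\omega_\zeta}\,Z.$$
Optional stopping gives $\mathbb Ee^{tW}=e^{t^2\rho/2}$ for all $t$, so $W\sim\mathcal N(0,\rho)$. Convolving Gaussian densities gives
$$\mathbb E[F(x;W,\rho)\mid\mathcal F_\zeta]=F(x;M_\zeta,\omega_\zeta).$$
Thus $L_\zeta$ is a conditional expectation of $\int F(x;W,\rho)\,\kappa(dx)$. By Jensen's inequality, $\mathbb E|1-L_\zeta|\le\chi(\kappa)$. ∎

**Lemma 6.3.** *If $N_0$ is sufficiently large, then $\chi(\nu)\le N^{-2}$ and $\chi(\delta_b)\le1/8$.*

*Proof.* Let $\psi_i$ be the orthonormal Hermite polynomials. Mehler's formula (Lemma A.3) says that
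$$F(x;\sqrt\rho\,y,\rho)=\sum_{i\ge0}\rho^{i/2}\psi_i(x)\psi_i(y).$$
Since $|\psi_i(x)|\le e^{x^2/4}$, the series converges in $L^2(\mathcal N(0,1))$ as a function of $y$, uniformly for $|x|\le b$. We may therefore integrate it term by term against $\sigma$. Using $\int F(x;W,\rho)\varphi(x)\,dx=1$ and Lemma 6.1, we obtain
$$\chi(\nu)^2=\sum_{i>p}\rho^i\Big(\int\psi_i\,d\sigma\Big)^2\le e^{b^2/2}\frac{\rho^{p+1}}{1-\rho}\le N^{72}\rho^p\le N^{-4}.$$
For the point mass, a second application of Mehler's formula gives
$$\chi(\delta_b)^2=\sum_{i\ge1}\rho^i\psi_i(b)^2=\frac{\exp\big(\rho b^2/(1+\rho)\big)}{\sqrt{1-\rho^2}}-1,$$
which tends to $0$ as $N\to\infty$. ∎

**Lemma 6.4.** *In every transcript of a task, fewer than $s$ indices are inspected.*

*Proof.* Since $I-(I+V_H)^{-1}\preceq V_H$, we have $\omega_H(a)\le v_a^\top V_Hv_a$. For any set $S$ of $s$ indices, Lemma A.2 gives
$$\sum_{a\in S}\omega_H(a)\le\Big\|\sum_{a\in S}v_av_a^\top\Big\|\operatorname{tr}V_H\le\frac54H\eta^2\le\frac{5s\rho}{4\tau^2}\le s\rho.$$
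So the members of $S$ cannot all have $\omega_H(a)>\rho$. ∎

### 6.3 The information in many tasks

Fix an algorithm and a task index $k\le K$. We consider laws of the algorithm's internal randomness together with its transcript through task $k$. Under $\mathbb P_0$, every task is $\theta(z)$ for an independent null draw $z$. Under $\mathbb P_a$, the draws for tasks $1,\dots,k-1$ come from $\mathcal P_{a,\nu}$, and the draw for task $k$ comes from $\mathcal P_{a,\delta_b}$. Irregular draws are not replaced in these auxiliary laws.

Let $\bar\alpha(a)=H^{-1}\sum_h\alpha_h(a)\in[0,1]$ be the average weight placed on $x_a$ in task $k$.

**Lemma 6.5.** $\displaystyle\frac1N\sum_{a=1}^N\mathbb E_a[\bar\alpha(a)]\le\frac14+\frac2N.$

*Proof.* For $0\le j\le k$, consider the hybrid law that uses null draws in tasks $1,\dots,j$ and the draws of $\mathbb P_a$ afterward. Hybrids $j-1$ and $j$ differ only in the law of task $j$. In both, the history before that task is distributed as under $\mathbb P_0$. Given this history and the internal randomness, the strategy in task $j$ is deterministic. Lemmas 6.2 and 6.3 and the triangle inequality therefore give
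$$\mathrm{TV}(\mathbb P_0,\mathbb P_a)\le\frac{k-1}{N^2}+\frac18+\sum_{j=1}^k\mathbb P_0[a\text{ is inspected in task }j].$$
By Lemma 6.4, the last sum averages over $a$ to at most $Ks/N\le1/8$. The average distance is thus at most $1/4+1/N$. Finally, $\mathbb E_a[\bar\alpha(a)]\le\mathbb E_0[\bar\alpha(a)]+\mathrm{TV}(\mathbb P_0,\mathbb P_a)$ and $\sum_a\bar\alpha(a)\le1$. ∎

## 7 Proofs for the upper bound

Let $Q_k$ be the shortlist in task $k$, and define
$$g_k=\mu_k^\star-\max_{q\in Q_k}\mu_k(q),\qquad y_k=\min\{1,\lambda g_k\}.$$
Fix a pool, and for each task fix an optimal action $x_k^\star$ in it. We drop the subscript $k$ when discussing a single task.

Let $G_\ell$ be the number of groups open in phase $\ell$, so that $\mathbb E[G_\ell]\le G\lambda\epsilon_\ell$. By Lemma A.1, the length of phase $\ell$ is at most
$$C_1\iota\,(n+1+rG_\ell)/\epsilon_\ell^2.\tag{3}$$
If phase $\ell$ is completed, it has at least $4^\ell$ rounds. So at most $1+\log_4H=O(\iota)$ phases begin in a task.

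Call a task *clean* if, in every completed phase $\ell$, all estimates are accurate to within $\epsilon_\ell$. Conditionally on the past, the shortlist and the numbers $U$, a task fails to be clean with probability at most $(AT)^{-3}$. In a clean task an optimal action is never eliminated, although it may be dropped when its group closes.

### 7.1 Regret within a task

**Lemma 7.1.** *For every $k$,*
$$\mathbb E[\mathrm{Reg}_k]\le O\Big(\frac H\lambda\mathbb E[y_k]+\min\Big\{\sqrt{n\iota H},\frac{n\iota}{\Delta_k}\Big\}+Gr\lambda\iota^2+\frac1K\Big).$$

*Proof.* The event that the task is not clean contributes $O(1/K)$, so assume that it is clean. Then $\mu(\hat x_\ell)\ge\mu(x)-2\epsilon_\ell$ for all $x\in\mathcal X_\ell$. Each leader takes part in the next phase. Summing a geometric series therefore gives
$$\mu(\hat x_\ell)\ge\mu(\hat x_j)-2\epsilon_j\qquad(\ell\ge j).\tag{4}$$
We claim that for every completed phase $\ell$,
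$$\mu^\star-\mu(\hat x_\ell)\le\min\{g,8/\lambda\}+2\epsilon_\ell.\tag{5}$$

For the bound involving $g$, let $q$ be a best member of $Q$. If $q\in\mathcal X_\ell$, the bound is immediate. Otherwise $q$ was eliminated in some phase $j<\ell$. Then $\mu(\hat x_j)\ge\mu(q)+4\epsilon_j$, and (4) gives $\mu(\hat x_\ell)\ge\mu(q)$.

The bound involving $8/\lambda$ is trivial if $\lambda<2$. Otherwise let $j\ge1$ be the largest index with $\lambda\epsilon_j\ge1$, so that $\epsilon_j<2/\lambda$. All groups are open through phase $j$, so $x^\star$ takes part in these phases. This proves the bound for $\ell\le j$. For $\ell>j$, (4) gives $\mu(\hat x_\ell)\ge\mu^\star-4\epsilon_j\ge\mu^\star-8/\lambda$. This establishes (5).

Every $x\in\mathcal X_{\ell+1}$ has $\mu(x)\ge\mu(\hat x_\ell)-8\epsilon_\ell$. By (5), a pull in phase $\ell\ge2$ therefore has regret at most $8y/\lambda+20\epsilon_\ell$. The same bound holds trivially for $\ell=1$. If $40\epsilon_\ell\le\Delta_k$, the regret of the pull is either $0$ or at least $40\epsilon_\ell$, so it is at most $16y/\lambda$. Using (3),
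$$\mathrm{Reg}_k\le\frac{16Hy}\lambda+20\sum_{\ell:\,40\epsilon_\ell>\Delta_k}\min\Big\{H\epsilon_\ell,\frac{C_1\iota(n+1)}{\epsilon_\ell}\Big\}+20\sum_{\ell\le1+\log_4H}\frac{C_1\iota rG_\ell}{\epsilon_\ell}.$$
The first sum is $O(\min\{\sqrt{n\iota H},n\iota/\Delta_k\})$ by summing geometric series. The second has expectation $O(Gr\lambda\iota^2)$. ∎

### 7.2 Bounding the errors of the shortlist

For a sufficiently large absolute constant $C_2$, define
$$g_{\min}=C_2\max\Big\{\sqrt{\frac{n\iota}H},\ \sqrt{\frac{r\iota}H},\ \frac{Gr\lambda\iota}H\Big\}.$$

**Lemma 7.2.** *Condition on the past and on $Q_k$. If $g_k\ge g_{\min}$, then $x_k^\star$ is marked in task $k$ with probability at least $y_k/20$.*

*Proof.* Let $\ell$ be the smallest positive index with $\epsilon_\ell<g/5$. Since $g\le2$, we have $\epsilon_\ell\ge g/10$. The group of $x^\star$ is open through phase $\ell$ with probability $\min\{1,\lambda\epsilon_\ell\}\ge y/10$. Condition on this event.

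The other groups are independent of it. So the sum of the bounds (3) over phases $1,\dots,\ell$ has expectation at most
$$2C_1\iota\Big(\frac{n+1+r}{\epsilon_\ell^2}+\frac{Gr\lambda}{\epsilon_\ell}\Big)\le\frac H4,$$
by the choice of $C_2$. By Markov's inequality and a union bound, with probability at least $1/2$ the task is clean and phase $\ell$ is completed.

In that case $x^\star\in\mathcal X_\ell$ and $\hat\mu_\ell(x^\star)\ge\mu^\star-\epsilon_\ell$. It remains to check that $u(q)<\mu^\star-3\epsilon_\ell$ for all $q\in Q$ in phase $\ell$.

- If $q\in\mathcal X_\ell$, then $u(q)\le\mu^\star-g+2\epsilon_\ell<\mu^\star-3\epsilon_\ell$.
- If $q$ was eliminated in phase $j<\ell$, then $u(q)<\hat\mu_j(\hat x_j)-5\epsilon_j\le\mu^\star-4\epsilon_j$.

Hence $x^\star$ is marked. ∎

**Lemma 7.3.** $\displaystyle\sum_{k=1}^K\mathbb E[y_k]\le O(m\iota)+2\lambda g_{\min}\cdot|\{k:\Delta_k<g_{\min}\}|.$

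*Proof.* Let $\bar w$ be the normalized weights at the start of a task, and let $B$ be the set of actions strictly better than every member of $Q$. Order the actions by decreasing mean, and take the shortest prefix of $\bar w$-mass at least $1/(60m)$. If $Q$ meets this prefix, then $\bar w(B)<1/(60m)$. It fails to do so with probability at most $e^{-n/(60m)}\le(AT)^{-4}$.

In a clean task, an action $x$ marked in phase $\ell$ satisfies $\mu(x)>\max_{q\in Q}\mu(q)+\epsilon_\ell$. Thus $x\in B$ and $\epsilon_\ell<g$, so the group of $x$ has $U\le\lambda g$. Given $Q$, this last event has probability $y$. The expected $\bar w$-mass of the actions marked in task $k$ is therefore at most
$$\frac{\mathbb E[y_k]}{60m}+2(AT)^{-3}.$$

Let $\Phi$ be the base-2 logarithm of the total weight after the last task. Since $\log_2(1+t)\le3t/2$ for $t\ge0$,
$$\mathbb E[\Phi]\le\log_2A+\frac1{40m}\sum_k\mathbb E[y_k]+O(1).$$
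No action is doubled more than $\Phi$ times, so the members of the pool are doubled at most $m\Phi$ times in total. Lemma 7.2 now gives
$$\sum_k\mathbb E\big[y_k\mathbf 1\{g_k\ge g_{\min}\}\big]\le20m\,\mathbb E[\Phi]\le O(m\iota)+\frac12\sum_k\mathbb E[y_k].$$
Since $g_k$ is either $0$ or at least $\Delta_k$, we also have
$$y_k\mathbf 1\{g_k<g_{\min}\}\le\lambda g_{\min}\mathbf 1\{\Delta_k<g_{\min}\}.$$
Adding these bounds and rearranging proves the lemma. ∎

## 8 Proofs of main theorems

**Proof of Theorem 3.1.** Item 1 was verified in Section 6.1. For item 2, fix $k$. With probability $\pi$, independently of $a$ and of the earlier tasks, the draw for task $k$ has $\xi=b$.

Conditionally on this event and on $a$, the interaction can be coupled with $\mathbb P_a$ so that the two agree whenever the first $k$ draws are regular. When they are regular, $x_a$ is optimal in task $k$ and $\mathrm{Reg}_k\ge H\Delta(1-\bar\alpha(a))$. Regret is always nonnegative, so (2) and Lemma 6.5 give
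$$\mathbb E[\mathrm{Reg}_k]\ge\pi H\Delta\Big(1-\frac14-\frac2N-2KN^{-7/2}\Big)\ge\frac{\pi H\Delta}2.$$
The theorem follows because $\pi=e^{-O(\Lambda)}$. ∎

**Proof of Theorem 1.1.** Take $N=8dK$, $s=\lfloor c_0(d-1)/\log N\rfloor$ and $\Delta=\sqrt{se^{-\Lambda(N)}/H}$. For large $d$ and $H\ge d$, the conditions of Theorem 3.1 hold. It gives regret at least $e^{-O(\Lambda(N))}\sqrt{dH}$ in every task. The bound on $K$ implies $\Lambda(N)\le(\sqrt{2c}+o(1))\log d$, so it suffices to take $c$ small. ∎

**Proof of Theorem 3.2.** Sum Lemma 7.1 over $k$ and apply Lemma 7.3. Up to a constant factor, the regret is at most
$$1+\frac{Hm\iota}\lambda+KGr\lambda\iota^2+\sum_k\min\Big\{\sqrt{n\iota H},\frac{n\iota}{\Delta_k}\Big\}+Hg_{\min}\,|\{k:\Delta_k<g_{\min}\}|.$$
By the choice of $\lambda$, the second and third terms both equal $\iota^{3/2}\sqrt{mGrT}$. The fourth has the required form because $n=O(m\iota)$. For the last term, consider which expression attains the maximum defining $g_{\min}$.

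- If it is $\sqrt{n\iota/H}$, then each counted task has $n\iota/\Delta_k\ge\sqrt{n\iota H}/C_2$. The last term is then at most a constant times the fourth.
- If it is $\sqrt{r\iota/H}$, the last term is $C_2K_r\sqrt{r\iota H}$.
- If it is $Gr\lambda\iota/H$, the last term is at most a constant times the third. ∎

**Proof of Theorem 3.3.** For the upper bound, the regret is always at most $2KH$. Running phased elimination separately in each task gives $O(K\sqrt{dH\iota})$ [LS20, Chapter 22; LSW20]. Theorem 3.2 with singletons gives $O(\iota^2)(K\sqrt{mH}+\sqrt{mAT})$. These three bounds correspond to the three terms of $J$.

For the lower bound, put $J_1=\min\{H,d,m\}$ and $s_0=\min\{d,mA/K\}$. Then $J\le J_1+\min\{H,s_0\}$.

First use $\max\{2,J_1\}$ standard basis vectors as the action set, so that the pool condition holds automatically. Choose $\theta_1,\theta_2,\dots$ in turn by Lemma A.4, treating the earlier tasks as part of the algorithm's randomness. This shows that $\mathcal R=\Omega(K\sqrt{HJ_1})$. It proves the theorem if $s_0\le C\log A$, for any fixed constant $C$. Since $s_0\le A$, taking $C$ large also covers the case $A\le N_0$.

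Otherwise, set
$$N=A-1,\qquad K'=\Big\lceil\frac K{m-1}\Big\rceil\le\frac{3K}m,\qquad s=\Big\lfloor\min\Big\{\frac{c_0(d-1)}{\log N},\frac N{8K'}\Big\}\Big\rfloor.$$
For $C$ large, we have $s\ge2$ and $s=\Omega(s_0/\log A)$. Apply Theorem 3.1 with $K'$ tasks and the largest permitted $\Delta$.

Divide the $K$ tasks into at most $m-1$ blocks of length at most $K'$, and give each block an independent hidden index. The hidden actions and $x_0$ form a pool of size $m$. Earlier blocks are independent of the current hidden index, so Theorem 3.1 applies within each block. The expected regret is therefore at least
$$Ke^{-C_0\Lambda(N)}H\Delta\ge e^{-O(\Lambda(A))}K\sqrt{H\min\{H,s_0\}},$$
and some fixed task sequence has at least this regret. Taking the larger of the two lower bounds completes the proof. ∎

**Proof of Corollary 3.4.** For fixed $c$, we have $\iota=\Theta(\log d)$. In item 1, $K_d=0$ for large $d$. Theorem 3.2 with one group then gives regret $\widetilde O(\sqrt{dKH}+K\sqrt{H/d})$, which is $\widetilde O(K\sqrt{H/d})$ because $K\ge d^2$.

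For item 2, use the instance from the proof of Theorem 1.1. Now $e^{\Lambda(N)}=d^{o(1)}$. Its gaps are therefore at least $d^{-o(1)}\sqrt{d/H}$, and its regret per task is at least $d^{1/2-o(1)}\sqrt H$. ∎

**Remark 8.1 (Bounded adversarial rewards).** Theorem 3.1 also applies to noiseless linear bandits with an oblivious adversary and rewards in $[-1,1]$, at the cost of one dimension and a factor $O(\sqrt\iota)$, where $A=N+1$. Add a coordinate equal to $1$ to every action. In each round use the reward vector $(\bar Z,\theta_k)/(1+3\sqrt\iota)$, where $\bar Z$ is a fresh standard Gaussian variable clipped to $[-3\sqrt\iota,3\sqrt\iota]$. This shifts all rewards equally, so the best action in hindsight in each task is still $x_0$ or $x_a$.

Unless clipping occurs, which has probability at most $2Te^{-9\iota/2}\le2A^{-4}$, the learner sees a rescaled copy of the stochastic instance. Before rescaling, each round has regret at most $6\Delta$. Clipping thus changes the expected regret of a task by at most $12A^{-4}H\Delta$, which is less than $\pi H\Delta/4$ for large $N$.

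## Appendix A. Miscellaneous lemmas

**Lemma A.1 (Estimation).** *There is an absolute constant $C_1$ such that the following holds. Let a nonempty set $\mathcal X\subseteq\mathcal A$ lie in a subspace of dimension at most $q\ge1$, and let $\epsilon\in(0,1]$. There is a fixed list of between $\epsilon^{-2}$ and $C_1q\iota\epsilon^{-2}$ pulls from $\mathcal X$ after which, with probability at least $1-(AT)^{-4}$, least squares estimates every mean in $\mathcal X$ to within $\epsilon$.*

*Proof.* The case $\mathcal X=\{0\}$ is trivial. Otherwise work in the span of $\mathcal X$, and take $q\le A$ to be its dimension. By the existence of small approximate optimal designs [Tod16, Chapter 3; LSW20, Section 4], there is a distribution $\beta$ on $O(q\log(2q))$ points of $\mathcal X$ such that
$$x^\top\Big(\sum_{x'}\beta(x')x'x'^\top\Big)^{-1}x\le2q\qquad\text{for all }x\in\mathcal X.$$
Pull each $x'$ in its support $\lceil24q\iota\beta(x')/\epsilon^2\rceil$ times. Each estimation error is then a centered Gaussian variable of variance at most $\epsilon^2/(12\iota)$. The failure probability is at most $2Ae^{-6\iota}\le(AT)^{-4}$. ∎

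**Lemma A.2 (Restricted isometry; [FR13, Theorem 9.2], applied to random sign vectors).** *There is an absolute constant $c_0\in(0,1]$ such that, whenever $2\le s\le N$ and $s\log N\le c_0D$, there are $N$ unit vectors in $\mathbb R^D$ for which the Gram matrix of any $s$ or fewer has all eigenvalues in $[3/4,5/4]$.*

**Lemma A.3 (Orthogonal polynomials; [Sze75, Ind61]).** *The Legendre polynomials satisfy $\int_{-1}^1P_iP_j=\frac2{2i+1}\mathbf 1\{i=j\}$. Moreover, $|P_i|\le1$ on $[-1,1]$, and $|P_i(x)|\le(2x)^i$ for $x\ge1$. The Hermite polynomials $\psi_i$ that are orthonormal under $\mathcal N(0,1)$ satisfy $|\psi_i(x)|\le e^{x^2/4}$ and, for $|t|<1$,*
$$\sum_{i\ge0}t^i\psi_i(x)\psi_i(y)=\frac1{\sqrt{1-t^2}}\exp\Big(\frac{2txy-t^2(x^2+y^2)}{2(1-t^2)}\Big).$$

**Lemma A.4 ([LS20, Theorem 15.2]).** *Let $q\ge2$ and $H\ge q-1$. Every algorithm has expected regret at least $\sqrt{(q-1)H}/27$ over $H$ rounds on some $q$-armed bandit with means in $[0,1]$ and standard Gaussian noise.*
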